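# On the Necessity of Linear Compressors for Distributed Optimization on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods with linear compressors are unaffected by how the data is split among the workers. We prove a converse for data stored in fixed-point words of a fixed length, with wrap-around arithmetic. Consider any randomized, interactive protocol that succeeds for every split, takes $R$ rounds, and sends $b$ bits from each of $n\gtrsim\log b$ workers. It can be replaced by a method that uses only linear compressors, with $2R$ rounds of all-reduce and $O(b\log^8 b)$ words per worker. For a fixed number of workers $n\ge100$, the bound is $O(b^{1+1000/n})$.

The proof rests on a hypercontractive inequality for distributions that are not concentrated on cosets. The inequality also gives an almost polynomial Bogolyubov theorem in groups of bounded exponent.

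## 1 Introduction

Let $n$ workers jointly solve

$$\min_{\mathbf x\in\mathbb R^d}\Big[f(\mathbf x):=\frac1n\sum_{i\in[n]}f_i(\mathbf x)\Big],\tag{1}$$

where only worker $i$ knows $f_i$. Stich (2020) bounded the effect of dissimilar $f_i$ on quantized SGD and on error-feedback. He also observed that the dissimilarity drops out when all workers apply the same *linear* compressor, because the average of the messages then depends on $f$ alone. He left open whether general compressors can be data-independent too, and how linear and locally adaptive compressors compare on very heterogeneous data.

We study this comparison over all communication protocols at once. Workers may adapt to their data, keep any state and interact freely. Can this freedom save communication, if the guarantee must hold for every split of $f$?

For fixed-point data we show that it saves almost nothing. A protocol with $R$ rounds and $b$ bits per worker yields a linear method with $2R$ rounds and

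$$\begin{aligned}
\text{any fixed } n\ge100:&\qquad O\big(b^{\,1+1000/n}\big)\ \text{ words per worker,}\\
n\gtrsim\log b:&\qquad O\big(b\log^8 b\big)\ \text{ words per worker.}
\end{aligned}$$

The constants depend on the word length, but not on the dimension or the function class. An almost linear bound with few workers is what optimization requires. The total $b$ usually exceeds both $n$ and $d$, and $d^2$ words already suffice to send an entire quadratic objective.

A transcript confines the data of worker $i$ to a set $A_i$. What it reveals about $f$ is governed by $A_1+\dots+A_n$, so most of our work concerns sums of dense sets. As a by-product we show that if $A\subseteq\mathbb F_2^N$ has density $e^{-\Delta}$, then $(k+1)A-(k+1)A$ contains a subspace of codimension $O(k^7\Delta^{1+9/k})$.

## 2 Related Work

Error-feedback can be made robust to heterogeneity when every $f_i$ is smooth (Richtárik et al., 2021; Gao et al., 2024). Thomsen et al. (2026) give tight analyses of several such methods. These works study particular algorithms.

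Reductions to linear sketches originate in streaming (Li et al., 2014), and can fail when the admissible updates are restricted (Kallaugher and Price, 2020). The closest result is by Hosseini et al. (2019). They treat one-way protocols, with more workers than the input has coordinates. For interactive protocols over $\mathbb F_2$, Yao (2015) and Hatami et al. (2016) handle the deterministic case with polynomial loss. Yao asked for a randomized version with four workers. We obtain one for more workers, with an exponent that tends to one (Table 1).

Sanders (2012) proved the Bogolyubov theorem with codimension $O(\Delta^4)$ for four summands. The polynomial Bogolyubov conjecture asks for $O(\Delta)$. We approach this exponent with a bounded number of summands, but do not prove the conjecture.

We build on several known ideas.

- Our one deep input is the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao (2024, 2025). Appendix B also adapts their fibring and endgame arguments, arranged as a polarization process (Arıkan, 2009).
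- Appendix C uses the sifting of Kelley and Meka (2023). It also uses an entropic form of almost-periodicity (Croot and Sisask, 2010), obtained by correlation rounding (Raghavendra and Tan, 2012).
- The simulation follows the density-restoring scheme of Göös et al. (2017).

We also recall related uses of the entropy method by A. Cohen (moderate doubling) and R. Raghavan (general groups), and work of Kościuszko and Schoen on reducing the number of summands in Bogolyubov's theorem. We use none of their statements.

**Table 1.** Size of the linear sketch obtained from a protocol with $b$ bits per worker, for inputs in $\mathbb Z_q^N$ and fixed $q$.

| Source | Protocols | Workers | Words |
|---|---|---|---|
| Yao (2015) | deterministic, total Boolean tasks, $q=2$ | $4$ | $O(b^5)$ |
| Hatami et al. (2016) | deterministic, total Boolean tasks, $q=2$ | $2$ | $O(b^6)$ |
| Hosseini et al. (2019) | randomized, one-way | $\ge 10N\log q$ | $O(b)$ |
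| Theorem 1 | randomized, interactive, any task | fixed $n\ge100$ | $O(b^{1+1000/n})$ |
| Theorem 1 | randomized, interactive, any task | $\gtrsim\log b$ | $O(b\log^8b)$ |

## 3 Assumptions

Fix an integer $q\ge2$, for instance $q=2^w$ for $w$-bit words. We write $c_q,C_q$ for positive constants that depend only on $q$ and may change between statements. Logarithms are natural.

### 3.1 Data

Fix any functions $\phi_1,\dots,\phi_N$ on $\mathbb R^d$. Worker $i$ has $f_i=n\sum_k u_{ik}\phi_k$ with $u_i\in\mathbb Z^N$. Hence $f=\sum_kz_k\phi_k$ with $z=\sum_iu_i$.

A *task* is a set of admissible vectors $z\in[-q/2,q/2)^N$, each with a set of acceptable outputs. One example is finding an approximate minimizer of a strongly convex quadratic $f$. Another, with $\phi_k(\mathbf x)=x_k$, is finding a sparse approximation of the average gradient.

Worker $i$ stores only $u_i \bmod q$. Thus local values may wrap around, provided that their sum is in range. This is the arithmetic of secure aggregation (Bonawitz et al., 2019).

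### 3.2 Protocols

A protocol has $R$ rounds and public randomness, which subsumes private randomness. In each round, every worker sends a bit string that depends on its stored data and on all earlier rounds. The lengths are determined by the earlier rounds and the public randomness. Each worker sends at most $b\ge1$ bits in total. The output is a function of the messages and the public randomness.

The protocol is *data-independent with error $\eta_0$* if, for every admissible $z$ and every split $z=\sum_iu_i$, its output is acceptable with probability at least $1-\eta_0$.

Every split modulo $q$ comes from an integer split with entries in $[-q,q)$: in each coordinate, subtract $q$ from a suitable number of residues. So we may regard all vectors as elements of $\mathbb Z_q^N$.

### 3.3 Linear methods

In each round of a *linear method*, all workers apply the same matrix $\mathbf V$ over $\mathbb Z_q$, and all-reduce returns $\sum_i\mathbf Vu_i=\mathbf Vz$. The matrices and the output depend only on public randomness and on earlier sums. The method uses $s$ *words* if its matrices have at most $s$ rows in total. It is data-independent for any number of workers.

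### 3.4 Spread distributions

Let $G$ be a finite abelian group with $qG=0$. We identify a distribution with its density relative to the uniform measure. Norms and convolutions use that measure, and $\tilde\mu(x)=\mu(-x)$. The law $\mu$ of $X$ is *$\lambda$-spread* if

$$\Pr[X\in x+K]\le[G:K]^{\lambda-1}\qquad\text{for all } x\in G \text{ and all subgroups } K\le G.\tag{2}$$

This property is preserved by reflection and by convolution with any distribution.

The *deficiency* of $X$ is $D(X)=\log|G|-H(X)$. Relative to a subgroup $K$ it is $D_K(X)=\log|K|-H(X\mid X+K)\le D(X)$. For a distribution on a coset of $K$, we take density and spreadness relative to that coset.

## 4 From General Protocols to Linear Compressors

### 4.1 The reduction

**Theorem 1.** *Let $100\le\bar n\le n$ be integers and $0<\eta\le\frac12$. Suppose a task has a data-independent protocol with $n$ workers, $R$ rounds, $b$ bits per worker and error $\eta_0$. Then it has a linear method with error $\eta_0+\eta$, at most $2R$ rounds, and*

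$$s\le C_q\,\bar n^8\,(b/\eta)^{1+1000/\bar n}$$

*words. In particular, $s\le C_q(b/\eta)\log^8(b/\eta)$ if $n\ge\max\{100,\log_2(b/\eta)\}$.*

**Corollary 2.** *Let $s^\star\ge1$ be the least number of words of a linear method with error $1/3$. If $n\ge\max\{100,\log_2s^\star\}$, then every data-independent protocol with error $1/4$ has $b\ge c_q\,s^\star/\log^8(2s^\star)$.*

*Proof.* If $b<s^\star$, apply Theorem 1 with $\eta=1/12$ and $\bar n=\max\{100,\lceil\log_2 s^\star\rceil\}$. ∎

### 4.2 Sums of spread distributions

The following inequality is proved in the appendix.

**Theorem 3 (Hypercontractivity).** *Let $0<\rho\le\frac12$, let $r\ge1$ be an integer, and let $\lambda\le c_q\rho^8r^{-7}$. If $\mu$ is $\lambda$-spread, then every distribution $\nu$ satisfies*

$$\|\mu*\nu\|_2\le\|\mu\|_\infty^{2^{-r}}\,\|\nu\|_2^{\rho}.$$

**Corollary 4.** *Let $0<\rho\le\frac12$, $k\ge1$ and $\lambda\le c_q\rho^9k^{-7}$. If $\mu_1,\dots,\mu_{2k+2}$ are $\lambda$-spread and $\|\mu_i\|_\infty\le e^\Delta$, then*

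$$\|\mu_1*\dots*\mu_{2k+2}-1\|_\infty\le e^{4\rho^k\Delta}-1.$$

*Proof.* Take $r=\lceil k\log_2(1/\rho)\rceil+1$, so that $r^7=O(k^7/\rho)$. Applying Theorem 3 $k$ times shows that $\nu=\mu_1*\dots*\mu_{k+1}$ has

$$\log\|\nu\|_2\le(\rho^k+2^{1-r})\Delta\le2\rho^k\Delta.$$

Thus $\|\nu-1\|_2^2\le e^{4\rho^k\Delta}-1$, and the same holds for the convolution $\nu'$ of the other factors. Apply Cauchy–Schwarz to $\nu*\nu'-1=(\nu-1)*(\nu'-1)$. ∎

**Corollary 5 (Bogolyubov).** *Let $A\subseteq G$ have density at least $e^{-\Delta}$, with $\Delta\ge1$. For every $k\ge1$, the set $(k+1)A-(k+1)A$ contains a subgroup $K$ with $\log[G:K]\le C_qk^7\Delta^{1+9/k}$.*

*Proof.* Let $\rho=\frac12(8\Delta)^{-1/k}$ and $\lambda=c_q\rho^9k^{-7}$. Choose a coset $x+K$ that maximizes $[G:K]^{-\lambda}$ times the density of $A$ in $x+K$. Comparison with $K=G$ shows that $\log[G:K]\le\Delta/\lambda$ and that this density is at least $e^{-\Delta}$.

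By maximality, the uniform law $\mu$ on $A\cap(x+K)$ is $\lambda$-spread. By Corollary 4, $(\mu*\tilde\mu)^{*(k+1)}$ is positive on all of $K$. ∎

### 4.3 Discussion

**Local adaptivity.** Corollary 2 determines the cost of data-independence, for every task, up to logarithmic factors and the error constant. A protocol designed for $O(\log b)$ workers also yields one for arbitrarily many, compatible with all-reduce and secure aggregation.

**XOR functions.** For $q=2$, linear methods are randomized parity decision trees. Theorem 1 is then a nearly tight randomized lifting theorem, valid for partial functions and relations.

**Limitations.** Our constant is $C_q=\exp(q^{O(1)})$, so the result is structural rather than practical. It does not cover protocols that read real numbers or unwrapped integers. It controls rounds and communication, but not local computation or the number of gradient evaluations.

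## 5 Proof of the Reduction

Let $G=\mathbb Z_q^N$, $k=\lfloor(\bar n-6)/4\rfloor$ and $n'=4k+6$. Fix the public randomness of the protocol. Give input $0$ to all but the first $n'$ workers, and skip the rounds in which these $n'$ are silent.

Split the $n'$ workers into two teams of size $2k+3$. Each round becomes two steps, in which one team is *active* and the other is *waiting*. After padding there are $T=2\min\{R,n'b\}$ steps. Our goal is to sample the transcript of a uniformly random split of $z$.

Set

$$B=\frac{2n'b}\eta,\qquad\rho=c_1B^{-5/(k-18)},\qquad\lambda=c_2\rho^9k^{-7},\qquad\epsilon=\frac\lambda{B^2}.$$

Choose $c_2=c_2(q)\le1/100$ so that Corollary 4 applies to $3\lambda$. Then choose $c_1=c_1(q)\le\frac12$ so that $16c_1^{k-18}\le c_2^2k^{-14}$ for all $k\ge19$. This gives

$$16\rho^kB\le\epsilon^2.\tag{3}$$

**Making a team spread.** The first lemma is applied to the active team.

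**Lemma 6.** *Let $\mu_1,\dots,\mu_h$ be distributions on cosets of $K$. Their product is a finite mixture of products $\bigotimes_i\mu_i^*$, each consisting of $\lambda$-spread distributions on cosets of one subgroup $K'\le K$, such that*

$$\mathbb E\Big[\sum_iD_{K'}(\mu_i^*)+\lambda\log[K:K']\Big]\le\sum_iD_K(\mu_i).$$

*Proof.* Drop the spreadness requirement and minimize the left side. The pairs (product distribution, cost) form a compact set in finite dimension, so its convex hull is compact and the minimum is attained. The trivial mixture gives the stated inequality.

Suppose a factor $\nu$ of some component gives mass $p>[K':K'']^{\lambda-1}$ to a coset of $K''\le K'$. Let $\nu_1$ be $\nu$ conditioned on this coset. For small $\delta>0$ write $\nu=\delta\nu_1+(1-\delta)\nu_0$. The average entropy falls by

$$\delta\,\mathrm{KL}(\nu_1\|\nu)+(1-\delta)\mathrm{KL}(\nu_0\|\nu)=\delta\log(1/p)+O(\delta^2).$$

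In the branch $\nu_1$, pass to $K''$ and split the other factors into its cosets. This does not increase their average deficiency. The cost of the component therefore changes by at most

$$\delta\big(\log(1/p)-(1-\lambda)\log[K':K'']\big)+O(\delta^2).$$

This is negative for small $\delta$, contradicting minimality. ∎

**A spread team has a flat sum.** The second lemma is applied to the waiting team.

**Lemma 7.** *Let $\mu_1,\dots,\mu_{2k+3}$ be $\lambda$-spread on cosets of $K$, with $D_K(\mu_i)\le B$. There are distributions $\mu_i'$ with $(1-\epsilon)\mu_i'\le\mu_i$ and $D_K(\mu_i')\le D_K(\mu_i)+2\epsilon$, such that the convolution of all of them, or of all but one, has density in $[1-\epsilon,1+\epsilon]$ on its coset.*

*Proof.* For $X\sim\mu_i$, the positive part of $\log\mu_i(X)$ has mean at most $B+1$. So the event $\log\mu_i(X)\le(B+1)/\epsilon$ has probability at least $1-\epsilon$. Let $\mu_i'$ be $\mu_i$ conditioned on it. We removed the largest values of $\log\mu_i$, so the deficiency grows by at most $-\log(1-\epsilon)\le2\epsilon$.

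We have $\|\mu_i'\|_\infty\le e^{2B/\epsilon}$. Also, $\mu_i'$ is $3\lambda$-spread, because $(1-\epsilon)^{-1}\le2^{2\lambda}$ and proper subgroups have index at least two. By Corollary 4 and (3), the deviation from $1$ is at most $e^{\epsilon/2}-1\le\epsilon$. ∎

**The linear method.** Its state consists of a partial transcript $\tau$, a subgroup $K$, and distributions $\mu_1,\dots,\mu_{n'}$. Each $\mu_i$ lives on a coset of $K$ and on inputs consistent with $\tau$. The cosets sum to $z+K$, and the waiting team is $\lambda$-spread. Define

$$\Phi=\sum_iD_K(\mu_i)+\lambda\log[G:K].$$

> **Algorithm 1.** Start with empty $\tau$, $K=G$ and uniform $\mu_i$. In each of the $T$ steps:
>
> 1. Replace the waiting distributions by those of Lemma 7.
> 2. For each active worker, draw its message under $\mu_i$, append it to $\tau$, and condition $\mu_i$ on it.
> 3. Replace the active distributions by a random component from Lemma 6, with subgroup $K'$.
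> 4. If $\lambda\log[G:K']>B$, abort. Otherwise obtain $z+K'$ by one all-reduce.
> 5. Draw a $K'$-coset from each waiting distribution, conditioned on the event $\mathcal E$ that all $n'$ cosets sum to $z+K'$. Condition each waiting distribution on its coset.
> 6. Set $K:=K'$. If $\Phi>B$, abort. Swap the teams.
>
> Return the output of the protocol on $\tau$.

The annihilator of $K$ has index $[K:K']$ in the annihilator of $K'$. Since $z+K$ is known, line 4 needs at most $\log_2[K:K']$ words. For the analysis we ignore the test in line 4, because line 6 would abort in that case anyway.

**Lemma 8 (Lyapunov function).** *If $\Phi\le B$ and the active team sends $h$ bits, then the next value satisfies $\mathbb E\Phi'\le\Phi+h\log2+\frac18$.*

*Proof.* Line 1 adds at most $n'\epsilon$. Line 2 adds at most $h\log2$ on average. Line 3 does not increase the average of the active terms plus the index term.

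By Lemma 7, conditioning on $\mathcal E$ multiplies the probability of any single waiting worker's coset by at most $\frac{1+\epsilon}{1-\epsilon}\le1+3\epsilon$. Without this conditioning, passing to a random coset does not increase average deficiency. So line 5 adds at most $3\epsilon(B+n'\epsilon)$. The claim follows from $n'\le B$ and $\epsilon\le1/(100B^2)$. ∎

**Comparison with the protocol.** For a state $S$, define a measure on the splits $u$ of $z$ by

$$\Lambda_S(u)=|K|\prod_i\Pr_{\mu_i}[u_i].$$

For the initial state this is the uniform distribution on splits. After an abort, set $\Lambda_S=0$.

**Lemma 9.** *Each step satisfies $\mathbb E\Lambda_{S'}\le(1-\epsilon)^{-n'}\Lambda_S$ pointwise.*

*Proof.* Line 1 costs a factor of at most $(1-\epsilon)^{-n'/2}$. Lines 2 and 3 preserve the product of the active distributions on average.

Fix the outcome of these lines, and a split $u$ whose active coordinates have positive probability. The cosets of its waiting coordinates then satisfy $\mathcal E$. So line 5 multiplies the probability of these coordinates by $1/\Pr[\mathcal E]$ on average, while the factor $|K|$ becomes $|K'|$. By Lemma 7, $\Pr[\mathcal E]\ge(1-\epsilon)|K'|/|K|$. ∎

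*Proof of Theorem 1.* By Lemma 8, the value of $\Phi$ when the algorithm stops has mean at most $n'b\log2+T/8\le n'b$. By Markov's inequality, it aborts with probability at most $\eta/2$.

In a final state one team is spread. By Lemma 7, $\Lambda_S$ then has mass at least $(1-\epsilon)^{n'}$, and all of it lies on splits with transcript $\tau$. Let $P(\tau)$ be the probability of $\tau$ under a uniform split, and $Q(\tau)$ the probability that Algorithm 1 ends with $\tau$. Lemma 9 gives

$$P(\tau)\ge(1-\epsilon)^{n'(T+1)}Q(\tau)\ge(1-\eta/2)\,Q(\tau).$$

Sum over the transcripts with an unacceptable output, add the abort probability, and average over the public randomness. The error is at most $\eta_0+\eta$.

Finally, the number of words is at most

$$\frac{B}{\lambda\log2}\le C_qk^7B^{1+45/(k-18)}\le C_qk^8(b/\eta)^{1+45/(k-18)},$$

and $45/(k-18)\le180/(\bar n-81)\le1000/\bar n$ for $\bar n\ge100$. ∎

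## 6 Conclusion

In fixed-point arithmetic with logarithmically many workers, linear compressors are optimal up to logarithmic factors among all methods whose guarantee ignores the data split. Two questions remain open. Can the dependence on the word length be made polynomial? Does a nearly lossless reduction hold for real-valued data with few workers?

## A Technical Lemmas

Write $U_K$ for an independent uniform element of $K$. Let $d[X;Y]=H(X-Y)-\frac12H(X)-\frac12H(Y)$, computed for independent copies. We use the following facts.

- Deficiency is the KL divergence from the uniform law. It obeys the chain rule, and it does not increase under surjective homomorphisms or when an independent variable is added.
- For distributions $P,Q$ and $g\ge0$,
$$\mathbb E_P\log g\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qg.\tag{4}$$
- For independent $X,Y,Z$, the Kaimanovich–Vershik inequality states
$$H(X+Y+Z)-H(X+Y)\le H(Y+Z)-H(Y).\tag{5}$$
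- *Entropic Balog–Szemerédi–Gowers* (Gowers et al., 2025, Lemma A.2). If $Z_1+Z_2+Z_3=0$, then
$$\mathbb E_{Z_3}\,d[Z_1|Z_3;\,Z_2|Z_3]\le3I(Z_1;Z_2)+2H(Z_3)-H(Z_1)-H(Z_2)=\sum_{i<j}I(Z_i;Z_j).\tag{6}$$
- *Polynomial Freiman–Ruzsa* (Gowers et al., 2024, Theorem 1.3). If $qG=0$, then for all $G$-valued $X,Y$ there is a subgroup $K$ with
$$d[X;U_K]\le O(q^3)\,d[X;Y].\tag{7}$$
- *Tensor powers.* Products of $\lambda$-spread distributions are $\lambda$-spread. Indeed, for $K\le G\times G'$, apply (2) to the projection of $K$ on $G$ and to its fibre in $G'$. Applying an inequality between norms to high tensor powers therefore removes any constant factor from it.

**Lemma 10.** *Let $0<\lambda<1$ and $0<\beta\le\frac12$. Every distribution $\nu$ on $G$ is a mixture of distributions $\pi$, each $\lambda$-spread on a coset of a subgroup $K_\pi$, with*

$$\mathbb E\big(\|\pi\|_\infty[G:K_\pi]^\lambda\big)^\beta\le2\|\nu\|_\infty^\beta.$$

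*Proof.* Suppose mass $t$ remains, with normalized law $\nu'$. Choose a coset that maximizes $\Pr_{\nu'}[x+K]\,[G:K]^{1-\lambda}$. Let $\pi$ be $\nu'$ conditioned on it, remove the coset, and repeat.

Maximality makes $\pi$ spread. The maximum is at least $1$, so $\|\pi\|_\infty[G:K]^\lambda\le\|\nu\|_\infty/t$. The average of $t^{-\beta}$ over the pieces is at most $\int_0^1t^{-\beta}dt\le2$. ∎

## B Entropy of Long Sums

Set $M=q^2(q-1)$. We show that a sum of $M$ variables has little deficiency relative to a subgroup of small index.

**Proposition 11.** *For every $\varepsilon\in(0,1)$ there is $L=L(q,\varepsilon)$ with the following property. If $X_1,\dots,X_M$ are independent and $\Delta=\sum_iD(X_i)$, then some subgroup $K$ satisfies*

$$\log[G:K]\le L\Delta,\qquad D_K(X_1+\dots+X_M)\le\varepsilon\Delta.$$

We work with *labelled* variables: a $G$-valued $Y$ together with finite side information. Independent copies carry their own labels. All entropies are conditioned on the labels of the copies involved.

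Take an array $(Y_{ij})_{i,j\in\mathbb Z_q}$ of independent copies of $Y$. Let $W$ be its total, let $Z=\sum_{i,j}iY_{ij}$, and let $Z'$ be an independent copy of $Z$. Define

$$\iota(Y)=I(\text{row sums};\text{column sums}\mid W),\qquad\omega(Y)=D(Z+Z').$$

Let $a(Y)\le D(Y)$ be the deficiency of one row sum.

**Lemma 12.** *There is a random subgroup $K$ with*

$$\mathbb E\log[G:K]\le q^2D(Y)+C_q\iota(Y),\qquad\mathbb E\,D(Y+U_K)\ge\omega(Y)-C_q\iota(Y).$$

*Proof.* Put $Z_1=Z$, $Z_2=\sum jY_{ij}$ and $Z_3=\sum(-i-j)Y_{ij}$. These sum to zero. Since $Z_1$ is a function of the row sums and $Z_2$ of the column sums, $I(Z_1;Z_2\mid W)\le\iota(Y)$. Reindexing the array gives the same bound for the other two pairs.

Let $\sigma$ consist of $W$, $Z_3$ and the labels of the array. Let $V_\sigma$ have the law of $Z$ given $\sigma$. By (6) and (7), there are subgroups $K=K_\sigma$ such that $\delta_\sigma=d[V_\sigma;U_K]$ has mean $O(q^3)\iota(Y)$. Since $H(V_\sigma+U_K)\ge\max\{H(V_\sigma),\log|K|\}$, we obtain

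$$\log[G:K]\le D(V_\sigma)+2\delta_\sigma,\qquad H(V_\sigma+U_K)-H(V_\sigma)\le2\delta_\sigma.$$

The map from the array to $(W,Z_1,Z_3)\in G^3$ is onto. Hence $\mathbb E D(V_\sigma)\le q^2D(Y)$, which gives the first claim.

The variable $Z'$ contains a copy of $Y$ with coefficient one. Together with (5), this gives

$$D(Y+U_K)\ge D(Z'+V_\sigma+U_K)\ge D(Z'+V_\sigma)-2\delta_\sigma.$$

The second claim follows from $\mathbb E D(Z'+V_\sigma)=D(Z'+Z\mid\sigma)\ge\omega(Y)$. ∎

For independent copies $Y_1,\dots,Y_q$, put $P_j=Y_1+\dots+Y_j$. The $j$th *child* of $Y$ is $P_j$, labelled by $P_{j+1},\dots,P_q$ and all $q$ original labels.

**Lemma 13.** *A uniformly random child $Y'$ satisfies*

$$\mathbb E D(Y')=D(Y),\qquad\mathbb E\,\omega(Y')\ge\omega(Y),\qquad\mathbb E\,a(Y')\ge a(Y)+\iota(Y)/q.$$

*Proof.* The identity is the chain rule for $(P_q,\dots,P_1)$.

Consider a linear form $F=\sum_lc_lY_l$ in independent copies of $Y$. For each $l$ take independent partial sums $P_{1l},\dots,P_{ql}$, and put $Q_j=\sum_lc_lP_{jl}$. The $Q_j$ are the partial sums of $q$ independent copies of $F$, so

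$$qH(F)=\sum_jH(Q_j\mid Q_{>j}).$$

The same form in the $j$th child has entropy $H(Q_j\mid(P_{j'l})_{j'>j,\,l})$. This equals $H(Q_q)$ for $j=q$, and it is at most $H(Q_j\mid Q_{>j},(P_{ql})_l)$ for $j<q$. So these $q$ entropies sum to at most

$$qH(F)-I\big(Q_{<q};(P_{ql})_l\mid Q_q\big).$$

Taking $F=Z+Z'$ proves the second claim. When $F$ is a row sum, the last term equals $\iota(Y)$, which proves the third. ∎

*Proof of Proposition 11.* Let $Y=X_1$, labelled by $(X_i-X_1)_{i\ge2}$. Then $D(Y)\le\Delta$.

**Choice of the subgroup.** Let $x$ be uniform on $G$. An *observation through $Y$* consists of $x+Y$ and the label. Its mutual information with the coset $x+K$ is $D(Y+U_K)$.

Fix an integer $\ell$ and $\kappa\in(0,1)$. Let $\mathcal O$ consist of $2^\ell$ observations through $Y$ and $2^\ell$ through $-Y$, independent given $x$. Choose $K$ to maximize $I(x+K;\mathcal O)-\kappa\log[G:K]$. Since $I(x;\mathcal O)\le2^{\ell+1}\Delta$, we have $\log[G:K]\le2^{\ell+1}\Delta/\kappa$. By maximality and the chain rule,

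$$I(x+K';\mathcal O\mid x+K)\le\kappa\log[K:K']\qquad\text{for all }K'\le K.\tag{8}$$

Fix coset representatives for $K$. Let $Y_0\in K$ be $Y$ minus its representative, with $Y+K$ added to the label, and define $x_0\in K$ from $x$ in the same way. From now on, deficiencies are taken in $K$. We have $D(Y_0)\le\Delta$.

**Descendants.** Given $x+K$, an observation of $x$ through $\pm Y$ yields one of $x_0$ through $\pm Y_0$.

Moreover, two observations with opposite signs yield an observation through any child. Indeed, $x_0+Y_j$ and $x_0-Y_{j+1}$ determine $Y_j+Y_{j+1}$. After sampling the other copies, we know $x_0+P_j$ and $P_{j+1},\dots,P_q$. For $j=q$ one observation suffices. Exchanging signs gives an observation through the negative of the child.

So $\mathcal O$ and $x+K$ yield an observation through any descendant $Y'$ of $Y_0$ of depth at most $\ell$. By (8), $D(Y'+U_{K'})\le\kappa\log[K:K']$ for all $K'\le K$. Lemma 12, applied in $K$, now gives

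$$\omega(Y')\le\kappa q^2D(Y')+2C_q\iota(Y').\tag{9}$$

Follow random children for $\ell$ steps. By Lemma 13 and $0\le a\le D$, the expected values of $\iota$ at depths $0,\dots,\ell-1$ sum to at most $q\Delta$. Averaging (9) over these depths yields

$$\omega(Y_0)\le(\kappa q^2+2qC_q/\ell)\,\Delta.$$

For suitable $\kappa$ and $\ell$, depending only on $q$ and $\varepsilon$, this is at most $\varepsilon\Delta$.

**Back to the sum.** Write $Z+Z'=\sum_lc_lY_{0,l}$. The coefficients lie in $\{0,\dots,q-1\}$ and sum to $M$. Partition $[M]$ into blocks $J_l$ of sizes $c_l$. Copy $l$ is built from its own variables $X_{1,l},\dots,X_{M,l}$, and

$$S=\sum_l\sum_{i\in J_l}X_{i,l}$$

has the law of $X_1+\dots+X_M$. The labels determine every $X_{i,l}-Y_{0,l}$. Hence they determine $S-(Z+Z')$ and $S+K$. Therefore $H(Z+Z'\mid\text{labels})\le H(S\mid S+K)$, which means $D_K(S)\le\omega(Y_0)$. ∎

## C From Entropy to Norms

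Throughout this section, $\Delta=\log\|\mu\|_\infty$.

**Lemma 14 (Many summands).** *There is $\lambda_0=\lambda_0(q)\in(0,1)$ such that every $\lambda_0$-spread $\mu$ satisfies*

$$\|(\mu*\tilde\mu)^{*m}\|_\infty\le\|\mu\|_\infty^{(2m)^{-7}}\qquad\text{whenever } 2m=(2M)^i,\ i\ge1.$$

*Proof.* Convolution preserves spreadness, so by iteration it suffices to treat $m=M$. The left side is then $\|g\|_2^2$, where $g=\mu^{*M}$.

Draw $(X_i,X_i')_{i\le M}$ from $\mu^{\otimes2M}$, conditioned on $\sum X_i=\sum X_i'$. The common sum $S$ has density $g^2/\|g\|_2^2$. Jensen's inequality gives

$$\mathbb E\log g(S)\ge-\log\mathbb E[1/g(S)]=\log\|g\|_2^2.$$

Given $u=(X_i-X_i')_i$, the $X_i$ are independent. Let $\Delta_u$ be their total deficiency. The joint law has density at most $e^{2M\Delta}$ on the subgroup of tuples with equal sums, so $\mathbb E\Delta_u\le2M\Delta$.

For each $u$ take $K$ from Proposition 11. Since $g$ is spread, its mean on each coset of $K$ is at most $[G:K]^{\lambda_0}$. Applying (4) on each coset,

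$$\mathbb E[\log g(S)\mid u]\le D_K(S\mid u)+\lambda_0\log[G:K]\le(\varepsilon+\lambda_0L)\Delta_u.$$

Choose $\varepsilon$, and then $\lambda_0$, so that $2M(\varepsilon+\lambda_0L)\le(2M)^{-7}$. ∎

**Lemma 15 (Two summands).** *Let $0<\theta\le1$ and $\lambda\le c_q\theta^7$. Every $\lambda$-spread $\mu$ satisfies $\|\mu*\tilde\mu\|_2^2\le\|\mu\|_\infty^\theta$.*

*Proof.* Choose $m\in[5/\theta,10M/\theta]$ of the form allowed in Lemma 14, and put $\beta=m^{-7}$. We may assume $\lambda\le\lambda_0\beta$. Let $g=\mu*\tilde\mu$.

**Sifting.** The numbers $a_k=\log(\mathbb E_Gg^{k+1}/\mathbb E_Gg^k)$ are nondecreasing and lie in $[0,\Delta]$. We must bound $a_1=\log\|g\|_2^2$. Choose $k$ with $2\le k\le m^2+1$ and $a_k-a_{k-1}\le\Delta/m^2$.

Draw $k$ pairs $(X_l,X_l')$ from $\mu^{\otimes2k}$, conditioned on all differences $X_l-X_l'$ being equal. The common difference $Z$ has density $g^k/\mathbb E_Gg^k$. Hence, using Jensen's inequality as above,

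$$\mathbb E g(Z)=e^{a_k},\qquad\mathbb E\log g(Z)\ge a_{k-1}.\tag{10}$$

Let $u=(X_l-X_1)_l$ and $F_u(x)=\prod_l\mu(x+u_l)\le e^{k\Delta}$. Given $u$, the variables $X_1,X_1'$ are independent with density $\nu_u=F_u/\mathbb E_GF_u$. The density of $u$ on $G^{k-1}$ is $(\mathbb E_GF_u)^2/\mathbb E_Gg^k$. Therefore $\mathbb E\|\nu_u\|_\infty\le e^{k\Delta}$.

**A smoothing variable.** Let $x$ be uniform on $G$. Given $u$, obtain $y_0,y_1,\dots$ by adding independent samples of $\nu_u$ to $x$. Then

$$I(y_0;y_1,\dots,y_{m^4}\mid u)\le I(y_0;x\mid u)\le k\Delta.$$

By the chain rule there is $j<m^4$ such that $v=(u,y_1,\dots,y_j)$ satisfies $I(y_0;y_{j+1}\mid v)\le2\Delta/m^2$.

Let $\xi_v$ be the law of $x$ given $v$. By Bayes' rule, $\mathbb E[\|\xi_v\|_\infty\mid u]\le\|\nu_u\|_\infty^j$. Since $j\beta\le1$, Jensen's inequality gives

$$\mathbb E\|\xi_v\|_\infty^\beta\le e^{jk\beta\Delta}\le e^{2\Delta/m}.\tag{11}$$

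The difference $y_0-y_{j+1}$ has the law of $Z$. If $y_0$ and $y_{j+1}$ are instead drawn independently given $v$, their difference has the law of $Z+t-t'$. Here $Z\sim\nu_u*\tilde\nu_u$ and $t,t'\sim\xi_v$ are independent given $v$. The KL divergence between the two experiments is $I(y_0;y_{j+1}\mid v)$. So (4) and (10) give

$$\mathbb E g(Z+t-t')\ge e^{a_k-3\Delta/m^2}.\tag{12}$$

**Many copies.** Apply Lemma 10 to $\xi_v$ with parameter $\lambda_0$. Draw a piece $\pi$, and then independent samples $t_1,t_1',\dots,t_m,t_m'$ from it.

For characters $\gamma$, consider the nonnegative weights $\Pr[v]\,|\hat\mu(\gamma)|^2|\hat\nu_u(\gamma)|^2$. They sum to $\mathbb E g(Z)=e^{a_k}$. By (12), the weighted mean of $|\hat\xi_v(\gamma)|^2$ is at least $e^{-3\Delta/m^2}$. By convexity, the weighted mean of $\mathbb E_\pi|\hat\pi(\gamma)|^{2m}$ is at least the $m$th power of this number. That is,

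$$\mathbb E\,g\Big(Z+\sum_{i\le m}(t_i-t_i')\Big)\ge e^{a_k-3\Delta/m}.\tag{13}$$

By Lemma 14, the sum $\sum_i(t_i-t_i')$ has density at most $\|\pi\|_\infty^\beta$ on $K_\pi$. The mean of $g$ on any coset of $K_\pi$ is at most $[G:K_\pi]^{\lambda_0\beta}$. By Lemma 10 and (11), the left side of (13) is therefore at most $2e^{2\Delta/m}$.

We conclude that $a_1\le a_k\le\theta\Delta+\log2$. Tensor powers remove the term $\log2$. ∎

## D Proof of Theorem 3

Let $g=\mu*\tilde\mu$ and $\theta=\rho/r$. Let $\lambda_1=c_q\theta^7$ be the value from Lemma 15. We may assume $\lambda\le\lambda_1\rho/2$.

For $\alpha\in[\rho/2,\rho]$, let $V(\alpha)$ be the least constant such that

$$\mathbb E\,g(X-X')\le V(\alpha)\,\|\nu\|_\infty^\alpha\,[G:K]^\lambda\tag{14}$$

whenever $X,X'$ are independent with the same law $\nu$ on a coset of a subgroup $K$. Clearly $V(\alpha)\le\|\mu\|_\infty$. We claim that

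$$V(\alpha')\le2\sqrt{V(\alpha)}\qquad\text{for }\alpha'=\alpha+\theta/2\le\rho.\tag{15}$$

**Spread $\nu$.** Suppose first that $\nu$ is $\lambda_1$-spread, and translate it to $K$. Put $h=\nu*\tilde\nu$ and $F_u(x)=\nu(x)\nu(x+u)$ for $u\in K$. Then $\mathbb E_KF_u=h(u)$ and $h^2=\mathbb E_{u\in K}F_u*\tilde F_u$. Applying (14) to each $F_u/h(u)$ with $h(u)>0$ gives

$$\mathbb E_K[gh^2]\le V(\alpha)\,\|\nu\|_\infty^{2\alpha}\,[G:K]^\lambda\,\mathbb E_Kh^{2-\alpha}.$$

By Jensen's inequality and Lemma 15, $\mathbb E_Kh^{2-\alpha}\le\mathbb E_Kh^2\le\|\nu\|_\infty^\theta$. Also $\mathbb E_Kg\le[G:K]^\lambda$. Cauchy–Schwarz now gives

$$\mathbb E_K[gh]\le\big(\mathbb E_Kg\cdot\mathbb E_K[gh^2]\big)^{1/2}\le\sqrt{V(\alpha)}\,\|\nu\|_\infty^{\alpha'}[G:K]^\lambda.$$

**General $\nu$.** The left side of (14) is convex in $\nu$, since $\hat g\ge0$. Decompose $\nu$ by Lemma 10 in $K$, with parameters $\lambda_1$ and $\beta=\alpha'$. Since $\lambda\le\lambda_1\alpha'$, averaging the previous bound over the pieces proves (15).

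**Iteration.** Applying (15) $r$ times, starting from $\alpha=\rho/2$, gives $V(\rho)\le4\|\mu\|_\infty^{2^{-r}}$. For $K=G$, the left side of (14) is $\|\mu*\nu\|_2^2$. Hence

$$\|\mu*\nu\|_2\le2\|\mu\|_\infty^{2^{-r}}\|\nu\|_\infty^{\rho/2}.\tag{16}$$

Finally, write $\nu=\int_0^\infty\mathbf 1[\nu>t]\,dt$. The level set at height $t$ has measure $p_t\le\min\{1/t,\|\nu\|_2^2/t^2\}$. Apply (16) to the uniform law on each nonempty level set, and split the integral at $t=\|\nu\|_2^2$:

$$\|\mu*\nu\|_2\le2\|\mu\|_\infty^{2^{-r}}\int_0^\infty p_t^{1-\rho/2}\,dt\le\Big(\frac4\rho+4\Big)\|\mu\|_\infty^{2^{-r}}\|\nu\|_2^\rho.$$

Tensor powers remove the factor $4/\rho+4$. ∎
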